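# The Price of Constrained Thompson Sampling on Partially Ordered Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Constrained Thompson sampling (CoTS) selects link rates by sampling from a posterior restricted to the known structure of the channel. We determine how much of that structure it can fail to use. We consider $n$ transmission modes whose success probabilities decrease along a known partial order, with or without unimodal throughput. For exact posterior sampling, a prior density bounded above and below, and a nondegenerate channel, we compute the coefficient of $\log T$ in the expected regret. It exceeds the optimal coefficient by a factor of at most $w$, a width parameter of the order. Under monotonicity alone, the worst case over rates and channels is exactly $w$, for every partial order. We also show that correct information can hurt. Telling CoTS that the throughput is unimodal on a graph can multiply the coefficient by a factor arbitrarily close to $n-2$, the largest possible in this model. For $n\ge16$, telling it one more true inequality can multiply the coefficient by $n-4\sqrt n$.**

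***Index Terms*—Constrained Thompson sampling, Link rate selection, Partial orders, Regret lower bounds.**

## I. Introduction

A transmitter without channel statistics must learn a good rate from acknowledgments. Gupta, Eryilmaz and Srikant [1] proposed CoTS for this task. It conditions a product of Beta distributions on the set $\Theta$ of feasible channels, so new knowledge requires only a new $\Theta$. We ask how far this idea goes.

In [1], a higher rate always has a smaller success probability. This fails in multi-antenna links, where the number of streams is also chosen [2]. What remains known is a partial order: a transmission that is more aggressive in every parameter is less likely to succeed.

We therefore consider $n\ge2$ *modes* with known rates $r_1,\dots,r_n>0$ and a known partial order $P$, written $\prec$. If $l\prec i$, then $r_l<r_i$, and we label the modes so that also $l<i$. Each use of mode $i$ succeeds independently with unknown probability $\theta_i$. Let $G$ be a known graph on the modes that contains every covering pair of $P$. The set $\Theta=\Theta(P,G)$ consists of the vectors $\lambda\in[0,1]^n$ with two properties:

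- *Monotonicity:* $\lambda_l\ge\lambda_i$ whenever $l\prec i$.
- *Unimodality:* every mode that does not maximize the throughput $r_i\lambda_i$ has a neighbor in $G$ with strictly larger throughput.

The second property is the graphical unimodality of [2]. It is vacuous when $G$ is complete. Up to null sets, the two structures studied in [1] correspond to a total order with $G$ complete or a path.

Let $i^*$ be the optimal mode, $\mu^*=r_{i^*}\theta_{i^*}$ and $\Delta_i=\mu^*-r_i\theta_i$. If $N_i(T)$ counts the uses of mode $i$ in the first $T$ slots, the regret is
$$R(T)=\sum_{i\ne i^*}N_i(T)\Delta_i .$$
An algorithm is *uniformly good* if its expected regret is $o(T^a)$ for all $a>0$ and all channels in $\Theta$.

Under the assumptions of Section III, our contributions are as follows.

1) We compute $C_{\rm TS}=\lim\mathbb E[R(T)]/\log T$ for CoTS, for every $P$ and $G$ (see Section IV).
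2) We prove $C_{\rm TS}\le w(P)\,C^*$, where $C^*$ is the best coefficient available to uniformly good algorithms. Up to an additive one, $w(P)$ is the largest number of mutually incomparable modes above a single mode (see Section V).
3) We show that, for complete $G$, the factor $w(P)$ is sharp for every $P$. A factor $0.38\,w(P)$ occurs even when the rates are nearly equal and all success probabilities are close to any prescribed value (see Section VI-B).
4) We show that adding true order or unimodality constraints can multiply $C_{\rm TS}$ by nearly $n-2$, and by no more. A single inequality can give a factor $n-4\sqrt n$ (see Section VI-C).

## II. Existing Algorithms and Bounds

Let $D$ be the Bernoulli KL divergence and $q_i=\mu^*/r_i$. For finite $\Theta$, [1] uses a theorem of Gopalan, Mannor and Mansour [3] to bound the number of suboptimal transmissions, with high probability, by about $\sum_{i\ne i^*}\log T/D(\theta_i,q_i)$. This bound does not depend on the structure. For total orders, [1] also derives a lower bound from Graves and Lai [4]. Algorithms that track such lower bounds attain them under regularity conditions [5].

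For unimodal throughput, G-ORS [2] and unimodal Thompson sampling [6] explore only around the empirical leader. Wang [7] finds the almost sure regret coefficient of a profile-likelihood sampler in unstructured and unimodal bandits, and leaves expected regret under general constraints open. Vinjam et al. [8] use an ordered Beta sampler for totally ordered rates. Carlsson et al. [9] place partial orders on mean rewards rather than on success probabilities, and do not analyze the regret of their sampler.

The closest negative result is due to Lattimore and Szepesvári [10]. They show that optimism can be arbitrarily far from optimal in linear bandits because it neglects informative suboptimal actions, and they argue the same for Thompson sampling. That mechanism also operates here, but its cost is finite and we determine it exactly. Zhang and Combes [11] show that sampling from the correct posterior can be worse than sampling from a mismatched one in combinatorial bandits. In our examples both models are correct, and the loss is in the coefficient of $\log T$.

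Our proofs borrow three ideas. We compare with the probability of playing the optimal mode as in Agrawal and Goyal [12], use conditional Borel–Cantelli arguments as in [7], and use dual fitting as in the analysis of greedy covering [13].

## III. CoTS on a Partial Order

CoTS starts from a prior density $g$ on $\Theta$. In each slot it draws $\lambda$ from the posterior and uses the mode maximizing $r_i\lambda_i$. We assume that the draw is exact, for example by rejection sampling. We make no claim about the sequential sampler SITS of [1].

**Assumption 1** (Prior). $\kappa:=\sup_\Theta g/\inf_\Theta g<\infty$. The uniform prior of [1] has $\kappa=1$.

**Assumption 2** (Nondegenerate channel). We have $\theta\in\Theta\cap(0,1)^n$ and $\theta_l>\theta_i$ whenever $l\prec i$. The optimal mode is unique, and $q_i\ne1$ for all $i$.

Assumption 2 excludes only a null subset of $\Theta$, and it makes $\theta$ an interior point. We call a choice of rates and such a $\theta$ an *instance*.

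### A. Intuition

Mode $i$ beats $i^*$ if its success probability exceeds $q_i$. That would force every $l\preceq i$ above $q_i$, so failures at $l$ are evidence against $i$. By unimodality, only the modes in
$$\mathcal N=\{i:\ i\text{ is a neighbor of }i^*\text{ in }G,\ q_i<1\}$$
must be ruled out. Put $D^+(x,y)=D(x,y)\mathbb 1\{x<y\}$ and
$$A_{il}=\mathbb 1\{l\preceq i\}\,D^+(\theta_l,q_i),\qquad i\in\mathcal N .$$
Note that $A_{ii}>0$. Also $A_{ii^*}=0$, because $i^*\prec i$ implies $q_i<q_{i^*}=\theta_{i^*}$. The cheapest way to collect the evidence costs
$$C^*=\min\Big\{\sum_{l\ne i^*}x_l\Delta_l:\ x\ge0,\ \sum_{l\ne i^*} A_{il}x_l\ge1\ \ \forall i\in\mathcal N\Big\}.\tag{1}$$

CoTS uses a mode only while that mode itself looks plausible. This suggests that each mode collects just the evidence its predecessors have not supplied:
$$c_i=\frac{\big(1-\sum_{l\prec i}A_{il}c_l\big)_+}{A_{ii}}\quad(i\in\mathcal N),\qquad c_i=0\quad(i\notin\mathcal N).\tag{2}$$
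Put $C_{\rm TS}=\sum_i c_i\Delta_i$. The vector $c$ is feasible in (1), so $C_{\rm TS}\ge C^*$. A loss can arise when one mode could rule out several incomparable modes at once.

### B. The Benchmark

Write $q_i^\delta=r_{i^*}(\theta_{i^*}-\delta)/r_i$.

**Lemma 1.** *The following hold for all small $\delta>0$.*

*(a) Suppose $\lambda\in\Theta$, $\lambda_{i^*}\ge\theta_{i^*}-\delta$, and $i^*$ is not a best mode under $\lambda$. Then some neighbor $i$ of $i^*$ has larger throughput. Every such $i$ belongs to $\mathcal N$ and satisfies $\lambda_l\ge q_i^\delta$ for all $l\preceq i$.*

*(b) For each $i\in\mathcal N$ there is an interior point $\lambda^\delta$ of $\Theta$ with unique best mode $i$ and $\lambda^\delta_{i^*}=\theta_{i^*}$. Moreover, $D(\theta_l,\lambda^\delta_l)\to A_{il}$ for all $l$ as $\delta\to0$.*

*Proof.* (a) Unimodality gives $i$, and monotonicity gives $1\ge\lambda_l\ge\lambda_i\ge q_i^\delta$. For small $\delta$ this forces $q_i<1$.

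(b) Put $\lambda^\delta_l=\max\{\theta_l,\ q_i+(i-l+1)\delta\}$ for $l\preceq i$, and $\lambda^\delta_l=\theta_l$ otherwise. For small $\delta$ this vector lies in $(0,1)^n$, decreases strictly along $P$, and leaves coordinate $i^*$ unchanged. Mode $i$ has throughput $\mu^*+r_i\delta$.

A raised mode $l\prec i$ is covered by some $l'\preceq i$. Its throughput is at most $r_l(q_i+n\delta)$, which is less than $r_{l'}q_i\le\min\{\mu^*,r_{l'}\lambda^\delta_{l'}\}$. So $l$ is worse than $i$ and has a better neighbor. An unraised mode other than $i^*$ keeps the better neighbor it had under $\theta$, and $i^*$ has the better neighbor $i$. All these inequalities are strict, so $\lambda^\delta$ is interior. The limit follows by continuity. □

The next statement is of a standard type [4], [5], [10]. We prove it so that $C^*$ needs no regularity condition.

**Proposition 1.** *Under Assumption 2, every uniformly good algorithm has $\liminf\mathbb E[R(T)]/\log T\ge C^*$. For each $\epsilon>0$ some uniformly good algorithm, which may depend on $\theta$, has $\limsup\mathbb E[R(T)]/\log T\le C^*+\epsilon$.*

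*Proof.* We use the change-of-measure inequality [14]. If $\theta,\lambda\in\Theta$ have different unique best modes, every uniformly good algorithm satisfies
$$\liminf_T\frac{1}{\log T}\sum_l\mathbb E_\theta[N_l(T)]D(\theta_l,\lambda_l)\ge1 .$$
Apply this to $\lambda^\delta$ and let $\delta\to0$. Every finite limit point of $(\mathbb E[N_l(T)]/\log T)_{l\ne i^*}$ is then feasible in (1), which proves the first claim.

For the second, choose $x>0$ of cost at most $C^*+\epsilon$ that satisfies all constraints of (1) strictly. Fix a small $\eta>0$. Put $m_l(t)=1+\lfloor x_l\log t\rfloor$ for $l\ne i^*$, and $m_{i^*}(t)=1+\lfloor\log^2t\rfloor$.

In slot $t$, probe any mode that has fewer than $m_l(t)$ probes. If there is none, test whether the mean of the first $m_l(t)$ probes is within $\eta$ of $\theta_l$ for every $l$. If so, use $i^*$. Otherwise take the next step of a separate copy of UCB1 [15] that sees only its own outcomes. On any fixed channel, its expected regret in $k$ steps is $O(\log(k+2))$.

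Under $\theta$, the number $Z$ of failed tests is almost surely finite, and it is independent of the outcomes seen by UCB1. The failed tests therefore cost $O(\mathbb E\log(2+\min\{Z,T\}))=o(\log T)$. The probes cost at most $(C^*+\epsilon)\log T+O(1)$.

Under any $\lambda\in\Theta$, the probes and UCB1 cost $O(\log^2T)$. It remains to bound the number of passed tests when $i^*$ is not optimal. If $|\lambda_{i^*}-\theta_{i^*}|>2\eta$, test $t$ passes with probability at most $e^{-2\eta^2\log^2t}$. Otherwise take $i$ from Lemma 1(a) with $\delta=2\eta$. By Chernoff's bound, the test passes with probability at most
$$\exp\Big(-\log t\sum_{l\preceq i,\ l\ne i^*}x_lD^+(\theta_l+\eta,q_i^{2\eta})\Big)\le\frac1t ,$$
provided $\eta$ is small. This choice of $\eta$ does not depend on $\lambda$. So the algorithm is uniformly good. □

## IV. Exact Regret

**Theorem 1.** *Under Assumptions 1 and 2, CoTS satisfies $N_i(T)/\log T\to c_i$ almost surely and in $L^1$ for every $i\ne i^*$. In particular, $\mathbb E[R(T)]/\log T\to C_{\rm TS}$.*

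Draw in advance an independent infinite sequence of outcomes for each mode. Let $B_{l,k}$ be the law $\mathrm{Beta}(u+1,k-u+1)$, where $u$ counts the successes among the first $k$ outcomes of mode $l$.

**Lemma 2.** *(a) Almost surely, $-k^{-1}\log B_{l,k}(J)\to\inf_{x\in J}D(\theta_l,x)$ for every interval $J\subset[0,1]$ of positive length.*

*(b) Let $K_l=[\theta_l-\eta,\theta_l+\eta]\subset(0,1)$ and $V_{l,k}=B_{l,k}(K_l^c)/B_{l,k}(K_l)$. There are $C,a>0$ such that $\mathbb E[V_{l,k}]\le Ce^{-ak}$ for all $k$.*

*Proof.* Put $\hat\theta=u/k$. The density of $B_{l,k}$ is $(k+1)f$, where
$$f(x)=\binom ku x^u(1-x)^{k-u}=f(\hat\theta)e^{-kD(\hat\theta,x)},\qquad \frac1{k+1}\le f(\hat\theta)\le1 .$$
Part (a) follows from this and $\hat\theta\to\theta_l$.

For (b) we may take $k$ large. If $|\hat\theta-\theta_l|\le\eta/2$, Pinsker's inequality gives $V_{l,k}\le2(k+1)e^{-k\eta^2/2}$.

Suppose $\hat\theta<\theta_l-\eta/2$, and let $x\in[\theta_l-\eta/2,\theta_l-\eta/4]$. The function $y\mapsto D(y,\theta_l)-D(y,x)$ is decreasing, so $f(x)/f(\theta_l)\ge e^{kD(x,\theta_l)}\ge e^{k\eta^2/8}$. Hence
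$$B_{l,k}(K_l)\ge(k+1)(\eta/4)f(\theta_l)e^{k\eta^2/8}.$$
This value of $u$ has probability $f(\theta_l)$. Together, such values therefore contribute at most $(4/\eta)e^{-k\eta^2/8}$ to $\mathbb E[V_{l,k}]$. The case $\hat\theta>\theta_l+\eta/2$ is symmetric. □

*Proof of Theorem 1.* Let $\Pi_t$ be the posterior after $t$ slots, and put $Q_t=\bigotimes_lB_{l,N_l(t)}$. Let $\pi_t(j)$ be the posterior probability that $j$ is best; ties have probability zero. Given the past and all the outcome sequences, slot $t+1$ uses mode $j$ with probability $\pi_t(j)$.

We use Lévy's extension of the Borel–Cantelli lemma [16, §12.15]. Almost surely, the number of adapted events that have occurred and the sum of their conditional probabilities either both stay bounded or have ratio tending to one. In particular:

$(\star)$ If $\sum_t\pi_t(j)\mathbb 1\{N_j(t)\ge\beta\log t\}<\infty$, then $\limsup N_j(t)/\log t\le\beta$.

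Choose $\eta$ so that $K=\prod_lK_l$ lies in $\Theta$ and $i^*$ is uniquely best on $K$. Put $W_l=1+\sum_kV_{l,k}$ and $W=\prod_lW_l$. The $W_l$ are independent and integrable, and $Q_t(K)\ge1/W$. Since $\Pi_t$ is proportional to $g\,Q_t$ on $\Theta$, for $E\subset\Theta$ we have
$$\frac{Q_t(E)}{\kappa}\le\Pi_t(E)\le\kappa\,\pi_t(i^*)\frac{Q_t(E)}{Q_t(K)}\le\kappa WQ_t(E).\tag{3}$$

*Step 1: rough counts.* By (3), $\pi_t(i^*)\ge1/(\kappa W)$, so $N_{i^*}(t)$ grows linearly. For fixed $\delta>0$, Lemma 2(a) then gives $Q_t(\lambda_{i^*}<\theta_{i^*}-\delta)\le t^{-2}$ eventually. Thus for $j\ne i^*$ and large $t$,
$$\pi_t(j)\le\kappa W\big[t^{-2}+Q_t(\lambda_j\ge q_j^\delta)\big].$$
Take $\delta$ small. If $q_j>1$, the last probability vanishes and $j$ is used finitely often. If $q_j<1$, that probability decays exponentially in $N_j(t)$ at a deterministic rate. By $(\star)$, $\limsup N_j(t)/\log t$ is at most a deterministic constant. Consequently, for $l\ne i^*$ and each interval $J$ of positive length,
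$$\log B_{l,N_l(t)}(J)=-N_l(t)\inf_{x\in J}D(\theta_l,x)+o(\log t).\tag{4}$$

*Step 2: selection probabilities.* Put $I_i(t)=\sum_lA_{il}N_l(t)$ and fix $\epsilon\in(0,1)$. We claim that for $i\in\mathcal N$ and large $t$,
$$t^{-\epsilon}e^{-I_i(t)}\le\pi_t(i)\le t^\epsilon\big(t^{-2}+e^{-I_i(t)}\big).\tag{5}$$
For the upper bound, combine Lemma 1(a), (3) and (4). By Step 1, replacing $q_i^\delta$ by $q_i$ changes the exponent by at most $(\epsilon/2)\log t$ when $\delta$ is small.

For the lower bound, take a box around $\lambda^\delta$ that lies in $\Theta$ and on which $i$ is best. Its $i^*$ side contains $\theta_{i^*}$ in its interior, so the mass of that side tends to one. Apply (4) to the other sides, then use (3) and Lemma 1(b).

Now let $j\notin\mathcal N\cup\{i^*\}$ with $q_j<1$. Suppose $j$ is best and $\lambda_{i^*}\ge\theta_{i^*}-\delta$. Then $\lambda_j\ge q_j^\delta$, and Lemma 1(a) holds for some $i\in\mathcal N$. We have $D(\theta_j,q_j)>A_{ij}$, since $j\prec i$ implies $q_i<q_j$. The same argument therefore gives a constant $\gamma>0$, independent of $\epsilon$, such that eventually
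$$\pi_t(j)\le t^\epsilon\Big(t^{-2}+e^{-\gamma N_j(t)}\sum_{i\in\mathcal N}e^{-I_i(t)}\Big).\tag{6}$$

*Step 3: almost sure limits.* Let $i\in\mathcal N$. Step 1 and Lévy's lemma give $\sum_{t\le T}\pi_t(i)=O(\log T)$. Since $I_i$ is nondecreasing, (5) shows that this sum is at least $\frac13T^{1-\epsilon}e^{-I_i(T)}$ for large $T$. As $\epsilon$ is arbitrary,
$$\liminf I_i(T)/\log T\ge1.\tag{7}$$
Insert (7) in (6) and apply $(\star)$ with $\beta=3\epsilon/\gamma$. This shows $N_j(t)=o(\log t)$ for all $j\notin\mathcal N\cup\{i^*\}$.

For $i\in\mathcal N$ we use induction on the label. With $b=\sum_{l\prec i}A_{il}c_l$, the induction hypothesis gives
$$I_i(t)=A_{ii}N_i(t)+(b+o(1))\log t .$$
Then (7) yields $\liminf N_i(t)/\log t\ge c_i$. Conversely, if $t$ is large and $N_i(t)\ge(c_i+3\epsilon/A_{ii})\log t$, then $I_i(t)\ge(1+2\epsilon)\log t$. By (5), $\pi_t(i)$ is summable over these slots. So $(\star)$ gives the matching upper limit.

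*Step 4: expectations.* Write $W_{-l}=W/W_l$. If $j\ne i^*$ is best, then $\lambda_{i^*}\notin K_{i^*}$ or $\lambda_j\notin K_j$. The middle inequality of (3) gives
$$\pi_t(j)\le\kappa\,\pi_t(i^*)V_{i^*,N_{i^*}(t)}W_{-i^*}+\kappa V_{j,N_j(t)}W_{-j}.$$
Under the expectation, $\pi_t(i^*)$ may be replaced by the indicator that slot $t+1$ uses $i^*$. Each value of $N_{i^*}(t)$ then occurs at most once in the sum over $t$. Therefore, for every integer $m$,
$$\mathbb E(N_j(T)-m)_+\le\kappa\,\mathbb E[W]+\kappa T\,\mathbb E[W_{-j}]\sum_{k\ge m}\mathbb E[V_{j,k}].$$
By Lemma 2(b), the right side is bounded for $m=\lceil a^{-1}\log T\rceil$. So $N_j(T)/\log T$ is a bounded variable plus one whose $L^1$ norm vanishes. Step 3 now gives convergence in $L^1$. □

## V. Upper Bound

**Definition 1.** A *fork* $(l,F,s)$ consists of a nonempty antichain $F$, a mode $l$ with $l\preceq i$ for all $i\in F$, and a mode $s\notin F$ that is maximal or satisfies $l\not\preceq s$. Let $w(P)$ be the largest value of $|F|$ in a fork.

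The mode $s$ only reserves room for the optimal mode. Dropping it from the definition raises $w(P)$ by at most one, since we can remove an element from $F$ and take a maximal $s$ above it.

A total order has $w=1$. A $k\times m$ grid with $k,m\ge2$ has $w=\min\{k,m\}$. If $|F|\ge2$, then $l$ and $s$ are distinct and lie outside $F$. Hence $w(P)\le n-2$ for $n\ge3$.

**Theorem 2.** *For every $P$, every $G$ and every instance, $C_{\rm TS}\le w(P)\,C^*$.*

*Proof.* We first show that evidence per unit of regret increases along the order. For suboptimal modes $l\preceq m\preceq i$ with $i\in\mathcal N$, we claim
$$A_{il}/\Delta_l\le A_{im}/\Delta_m.\tag{8}$$
We may assume $\theta_l<q_i$, so that $\theta_m\le\theta_l<q_i\le q_m$. We have $\Delta_l\ge r_m(q_m-\theta_l)$ and $\Delta_m=r_m(q_m-\theta_m)$. On $(0,q_i)$, the function
$$\frac{D(x,q_i)}{q_m-x}=\frac{D(x,q_i)}{q_i-x}\cdot\frac{q_i-x}{q_m-x}$$
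is nonincreasing in $x$. The first factor is so by convexity of $D$, and the second because $q_m\ge q_i$. This proves (8).

Let $S=\{i:c_i>0\}$. By (2), $\sum_{m\in S}A_{im}c_m=1$ for $i\in S$. In decreasing order of labels, define
$$y_m=\frac{\big(\Delta_m-\sum_{i\in S,\ i\succ m}y_iA_{im}\big)_+}{A_{mm}},\qquad m\in S .$$
Then $\sum_{i\in S}y_iA_{im}\ge\Delta_m$, with equality if $y_m>0$. Multiplying by $c_m$ and summing gives
$$C_{\rm TS}\le\sum_{i\in S}y_i.\tag{9}$$

Fix $l\ne i^*$, and let $F$ be the set of minimal elements of $\{i\in S:y_iA_{il}>0\}$. By (8) and the equality case above,
$$\sum_{i\in S}\frac{y_iA_{il}}{\Delta_l}\le\sum_{m\in F}\ \sum_{i\in S,\ i\succeq m}\frac{y_iA_{im}}{\Delta_m}=|F|.\tag{10}$$

If $F$ is nonempty, it extends to a fork. When $l\not\preceq i^*$, take $s=i^*$. When $l\prec i^*$, every $m\in F$ has $q_m>\theta_l>q_{i^*}$, so $m\not\succeq i^*$. We can then take any maximal $s\succeq i^*$. Thus $|F|\le w(P)$.

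Finally, for any $x$ feasible in (1), inequality (10) gives
$$\sum_iy_i\le\sum_lx_l\sum_iy_iA_{il}\le w(P)\sum_lx_l\Delta_l .$$
Combine this with (9). □

**Remark 1.** For a total order and complete $G$, program (1) is the lower bound of [1]. Theorems 1 and 2 show that CoTS attains it at nondegenerate channels. The next section shows how much this depends on the shape of the order.

## VI. Lower Bound

### A. Nearly Flat Channels

Fix a minimal or maximal mode $s$ and a number $p\in(0,1)$. For $i\ne s$, choose $\bar q_i\in(p,1)$, nonincreasing along $P$. Define *demands* and *prices* by
$$\rho_i=1/D(p,\bar q_i),\qquad \bar\Delta_i=1-p/\bar q_i .$$
In this section, sums over modes omit $s$.

**Lemma 3.** *Suppose $G$ is complete or $s$ is the greatest element of $P$. There is a sequence of instances with optimal mode $s$, not depending on $G$, along which*
$$C_{\rm TS}\to\sum_i\bar\Delta_iz_i,\qquad C^*\to\min\Big\{\sum_l\bar\Delta_lx_l:\ x\ge0,\ \sum_{l\preceq i}x_l\ge\rho_i\ \ \forall i\in\mathcal N\Big\}.$$
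*Here $\mathcal N$ is the set of neighbors of $s$, $z_i=(\rho_i-\sum_{l\prec i}z_l)_+$ for $i\in\mathcal N$, and $z_i=0$ otherwise.*

*Proof.* For $i\ne s$ and small $\eta>0$, put $\theta_i=p-i\eta^2$ and $r_i=(1+i\eta)/\bar q_i$. If $s$ is maximal, put $\theta_s=p-(n+1)\eta^2$. Otherwise choose any $\theta_s\in(\max_i\bar q_i,1)$. Put $r_s=1/\theta_s$, so that $\mu^*=1$.

Along $P$, rates strictly increase and success probabilities strictly decrease. The throughputs of the modes $i\ne s$ are below one and strictly increase along $P$. If $s$ is the greatest element, each of these modes therefore has a better upper cover. So Assumption 2 holds in both cases.

As $\eta\to0$, we have $\Delta_i\to\bar\Delta_i>0$. Also $A_{il}\to1/\rho_i>0$ for $l\preceq i$, $l\ne s$. Both limits follow from (1) and (2). □

We use two further limits. Let $\rho_i>0$ be any numbers that are nondecreasing along $P$.

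- **Lossy limit.** Solve $D(p,\bar q_i)=1/\rho_i$ for $\bar q_i>p$, and let $p\to0$. Then $\bar q_i\to1-e^{-1/\rho_i}$. The demands are $\rho_i$ and all prices tend to one.
- **Fine-rate limit.** Fix $p$, put $\bar q_i=p+\tau\rho_i^{-1/2}$, and let $\tau\to0$. Up to common factors, which cancel in ratios, the demands tend to $\rho_i$ and the prices to $\rho_i^{-1/2}$. Taking $\theta_s$ close to $p$, all success probabilities tend to $p$ and all rates to $1/p$.

### B. The Width Is Attained

**Theorem 3.** *Let $G$ be complete and let $P$ be any partial order on $n\ge2$ modes.*

*(a) The supremum of $C_{\rm TS}/C^*$ over instances with $C^*>0$ equals $w(P)$.*

*(b) For any $p\in(0,1)$ and $\xi>0$, there is an instance with $C_{\rm TS}\ge0.38\,w(P)\,C^*>0$ in which all success probabilities are within $\xi$ of $p$ and all rates are within a factor $1+\xi$ of each other.*

*Proof.* Theorem 2 gives the upper bound in (a). If $w(P)=1$, both claims follow from $C_{\rm TS}\ge C^*$ and the instances above.

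Otherwise take a fork $(l,F,s)$ with $|F|=w(P)\ge2$. If $s$ is not maximal, replace it by a minimal mode below it. We still have $l\not\preceq s$, so this remains a fork.

Partition the modes other than $s$ into three sets:

- $U_1$, the modes that are in $F$ or above an element of $F$;
- $U_2$, the remaining modes $i\succeq l$, including $l$;
- $U_3$, all others.

Give these sets demands $1$, $\alpha$ and $\epsilon$ respectively, where $0<\epsilon\le\alpha<1$. The demands are nondecreasing along $P$.

We have $z_i\le\epsilon$ on $U_3$ and $z_l\le\alpha$. Since $\sum_{m\preceq l}z_m\ge\alpha$, every other mode of $U_2$ has $z_i=0$. The strict predecessors of an element of $F$ lie outside $U_1$. Hence
$$z_i\ge1-\alpha-n\epsilon\qquad(i\in F).$$
On the other hand, all demands are met by taking $x_l=1$, $x_i=\epsilon$ on $U_3$, and $x_i=0$ elsewhere.

In the lossy limit, the ratio $C_{\rm TS}/C^*$ is therefore at least
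$$|F|\,\frac{1-\alpha-n\epsilon}{1+n\epsilon}.$$
Letting $\alpha=\epsilon\to0$ proves (a). In the fine-rate limit, the ratio is at least
$$|F|\,\frac{1-\alpha-n\epsilon}{\alpha^{-1/2}+n\sqrt\epsilon}.$$
With $\alpha=1/3$ and $\epsilon\to0$, this tends to $2|F|/(3\sqrt3)>0.38|F|$, which proves (b). □

### C. True Constraints Can Increase Regret

Let $\Theta'=\Theta(P',G')$ be obtained from $\Theta(P,G)$ by adding order relations, deleting edges, or both. Let primes denote quantities for $\Theta'$. We compare the two versions of CoTS on the same instance, which satisfies Assumption 2 for both sets.

**Theorem 4.** *Let $n\ge3$.*

*(a) We always have $C'_{\rm TS}\le w(P')\,C_{\rm TS}\le(n-2)\,C_{\rm TS}$.*

*(b) Suppose $P$ has a least and a greatest element, and the greatest element covers $d$ modes. Let $P'=P$, let $G$ be complete, and let $G'$ be the cover graph of $P$. There are instances with $C'_{\rm TS}/C_{\rm TS}$ arbitrarily close to $d$. The value $d=n-2$ is possible.*

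*(c) For every $n\ge16$ there is an example, with $G$ and $G'$ complete, in which $\Theta'$ is obtained from $\Theta$ by adding one inequality $\lambda_a\ge\lambda_b$ and*
$$C'_{\rm TS}\ge(n-4\sqrt n)\,C_{\rm TS},\qquad C_{\rm TS}>0.$$

*In (b) and (c), the instances can be chosen with $C_{\rm TS}/C^*$ arbitrarily close to one.*

*Proof.* (a) Passing to $\Theta'$ can only increase entries of $A$ and remove constraints from (1). So $C'^*\le C^*\le C_{\rm TS}$. Apply Theorem 2 to $\Theta'$.

(b) Apply Lemma 3 with $s$ the greatest element and all $\bar q_i$ equal. Let $\rho$ and $\bar\Delta$ be the common demand and price.

For complete $G$, the least element has $z=\rho$ and all other modes have $z=0$. Thus $C_{\rm TS}$ and $C^*$ both tend to $\rho\bar\Delta$.

For $G'$, the set $\mathcal N$ consists of the $d$ modes covered by $s$. They form an antichain, so each has $z=\rho$, and $C'_{\rm TS}\to d\rho\bar\Delta$. An antichain of $n-2$ modes between a least and a greatest element gives $d=n-2$.

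(c) Put $h=\lceil\sqrt{3n}\rceil-2$ and $L=n-4-h$. Both are positive. The order $P$ has a least element $s$. Above it lie a mode $a$, two modes $b_0\prec b$, $h$ mutually incomparable *hubs* above $b$, and $L$ mutually incomparable *leaves* above all hubs. Mode $a$ is comparable only with $s$. The order $P'$ adds $a\prec b$ and its transitive consequences.

Construct the instances of Lemma 3 for $P'$. They are also instances for $P$, and the same limit formulas apply. Take the lossy limit with the following demands. The last two rows follow from the recursion for $z$.

| | $a$ | $b_0$ | $b$ | each hub | each leaf |
|---|---|---|---|---|---|
| demand | $1$ | $1$ | $1$ | $2$ | $h+1$ |
| $z$ under $P$ | $1$ | $1$ | $0$ | $1$ | $0$ |
| $z$ under $P'$ | $1$ | $1$ | $0$ | $0$ | $h-1$ |

Under $P$ the total is $h+2$. This is optimal, because the constraints of $a$ and of one leaf involve disjoint variables. Under $P'$ the total is $2+L(h-1)$. With $k=h+2=\lceil\sqrt{3n}\rceil$, the limiting ratio exceeds
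$$(n-2-k)\Big(1-\frac3k\Big)\ge n+1-k-\frac{3n}k\ge n-2\sqrt{3n}>n-4\sqrt n .\qquad\square$$

In both examples, the new constraint rules out modes whose exploration was supplying evidence about many others. CoTS nearly stops using them and then tests the others one at a time.

**Remark 2.** Take $d=n-2$ in part (b). The structure-independent expression $\sum_{i\ne i^*}1/D(\theta_i,q_i)$ in the upper bound of [1] tends to $(n-1)\rho$. CoTS with unimodality has $\sum_ic_i\to(n-2)\rho$. So no guarantee for CoTS that covers all the sets $\Theta(P,G)$ can improve that expression by a uniform factor greater than $(n-1)/(n-2)$. Yet $\rho\log T$ suboptimal transmissions suffice here to first order.

## VII. Numerical Example

The effect is visible with four modes. Suppose each of two binary parameters doubles the rate. The rates are then $1,2,2,4$, ordered as a $2\times2$ grid. Let all success probabilities tend to $0.2$ through nondegenerate channels.

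The fastest mode is optimal. The other modes have thresholds $q_i\to0.8,0.4,0.4$ and gaps $\Delta_i\to0.6,0.4,0.4$. With natural logarithms, $D(0.2,0.8)\approx0.8318$ and $D(0.2,0.4)\approx0.0915$. Evaluating (1) and (2) gives the following limits.

| Quantity | Coefficient of $\log T$ |
|---|---|
| Structure-independent value $\sum_i\Delta_i/D(\theta_i,q_i)$ | 9.46 |
| CoTS with monotonicity and unimodality on the cover graph | 8.74 |
| CoTS with monotonicity only | 8.50 |
| Optimum $C^*$, under either structure | 6.56 |

CoTS realizes about a third of the available saving, and less when it is also told that the throughput is unimodal.

## VIII. Conclusion

For exact CoTS with a prior density bounded above and below, at nondegenerate channels, we determined the asymptotic regret under any partial order, with or without unimodality. Under monotonicity alone, its worst-case price is exactly the width parameter $w(P)$. Additional true constraints can raise its regret by a factor approaching $n-2$.

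These results concern the leading term as $T\to\infty$. They leave open channels on the boundary of $\Theta$, and the exact worst case for a prescribed rate table.
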